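# Two Truncated Conjugate Gradient Methods Are Not Generally Convergent for Complex Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The squared residual of a generic complex polynomial system has no local minimizers other than the roots. We ask whether the conjugate gradient and Lanczos method NCGL of Jia, Wang and Zhu, with its inner iteration continued while the reduction test holds, finds a root from almost every starting point. For $n\ge3$ unknowns and degree $d\ge2$, it does not. Every system outside a proper algebraic subset can be transformed, by linear changes of unknowns and equations, so that the method converges to a nondegenerate saddle point from an open set. The failure persists under perturbation of the coefficients. For $n\ge5$, the same holds for the Gauss–Newton conjugate gradient method with any constant forcing term. For proper systems with $n\le2$, the local basin of NCGL at a nondegenerate saddle has density zero there. All results assume exact arithmetic.

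**Keywords** Nonlinear systems · Conjugate gradient · Gauss–Newton method · General convergence · Saddle points

## 1 Introduction

We consider the system
$$F(z)=0,\tag{1.1}$$
where $F$ belongs to the space $\mathcal P_{n,d}$ of polynomial maps $\mathbb C^n\to\mathbb C^n$ of degree at most $d$. We identify $\mathbb C^n$ with $\mathbb R^{2n}$ through $\langle x,y\rangle=\operatorname{Re}x^*y$.

Following Smale [18], a method is *generally convergent* if it finds a root for an open dense set of systems and starting points. McMullen [11] ruled this out for purely iterative rational methods in one variable and degree at least four. Shub and Smale [17] obtained such methods by allowing complex conjugation. The Weierstrass and Ehrlich–Aberth methods fail because of attracting cycles [6, 13].

Cycles can be excluded by descent on the merit function
$$f(z)=\tfrac12\|F(z)\|^2.\tag{1.2}$$
A generic $F$ has *no zeros at infinity*, meaning that its degree-$d$ part vanishes only at $0$. It is then proper, hence open [15, Ch. 15], so every local minimizer of $f$ is a root.

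Saddles are the remaining obstacle. Gradient descent with small constant steps, or with a stabilized line search, avoids strict saddles almost surely [10, 12]. Such saddles are also unstable for exact Levenberg–Marquardt steps with fixed, sufficiently large damping [3], and conjugate gradient (CG) iterates for the exact Hessian are pushed away from them [4].

Jia, Wang and Zhu [9] apply CG to the model
$$\psi(s)=\tfrac12\|F(z)+F'(z)s\|^2\tag{1.3}$$
and let the actual reduction of $f$ decide when to stop. Under boundedness and Lipschitz assumptions, they prove that $\nabla f(z_k)\to0$. Is their method generally convergent?

Theorem 4.5 shows that it is not when $n\ge3$ and $d\ge2$. In fact it fails on almost every system, once that system is written in suitable linear coordinates. For $n\ge5$, the theorem also covers the usual truncation by a constant forcing term [7].

The closest negative results that we know in the literature concern real functions. A poor model Hessian can lead a trust-region method to a saddle [2, 14], and special step sizes can send a set of positive measure onto a stable manifold [12, 16]. Here the model cannot be chosen freely, since its matrix is the complex-linear part of $\nabla^2f$. Moreover, the failure occupies an open set of systems.

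The cause is that the polynomial defining the second CG iterate can be negative at an eigenvalue of the model. A direction of negative curvature can then be contracted. We study this through the dynamics of directions, an idea that goes back to Akaike [1] and Forsythe [5].

Sect. 2 states the algorithms and their basic properties. Sect. 3 constructs the attracting saddles, and Sect. 4 transfers them to generic systems. Sect. 5 treats $n\le2$, and Sect. 6 gives an explicit example.

## 2 Algorithm

Write $g(z)=F'(z)^*F(z)$ and $A(z)=F'(z)^*F'(z)$. Let $s_1,s_2,\dots$ be the CG iterates for (1.3), started at $s_0=0$. Our $s_j$ is $v_{j+1}$ in [9].

### 2.1 Algorithms NCGL and IGN

**Initialization Step.** Choose $\xi,\omega\in(0,1)$, $\beta\in(0,\frac12)$, an integer $M\ge0$ and a point $z_0$.

**Main Step.**

1. Stop if $g(z_k)=0$.
2. Find the first $j\ge1$ for which $s_j$ is undefined or violates
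$$f(z_k)-f(z_k+s_j)\ge\xi\,[f(z_k)-\psi(s_j)].\tag{2.1}$$
Put $p_k=-g(z_k)$ if $j=1$, and $p_k=s_{j-1}$ otherwise.
3. As in [8], take the first $\alpha_k\in\{1,\omega,\omega^2,\dots\}$ with
$$f(z_k+\alpha_kp_k)\le\max_{0\le i\le\min(k,M)}f(z_{k-i})+\alpha_k\beta\langle g(z_k),p_k\rangle,\tag{2.2}$$
and set $z_{k+1}=z_k+\alpha_kp_k$.

This is Algorithm NCGL with zero stopping tolerance. The printed step 5 of [9] continues the inner loop when the test fails, whereas the proof of Theorem 4.2 there requires it to continue while the test holds. We use the latter reading throughout.

Algorithm IGN, with a constant $\eta\in(0,1)$, differs only in step 2. It takes for $p_k$ the first $s_j$ with $\|\nabla\psi(s_j)\|\le\eta\|g(z_k)\|$.

### 2.2 Properties of the Inner Iteration

Let $A\succeq0$ be Hermitian. Let $m(a)$ be the squared norm of the component of $g$ in the eigenspace for $a$. We use the following standard facts.

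The iterate $s_j(A,g)$ is defined exactly when $m(a)>0$ for at least $j$ distinct positive eigenvalues. This is an open condition. Then $s_j=-q(A)g$, where $q$ is the real polynomial of degree less than $j$ for which $R(\lambda)=1-\lambda q(\lambda)$ satisfies
$$\sum_a m(a)\,a^lR(a)=0,\qquad 0\le l<j.\tag{2.3}$$
The iterate is smooth in $(A,g)$ and homogeneous of degree one in $g$. Its residual $r_j=R(A)g$ is orthogonal to it. Hence the predicted reduction is $-\frac12\langle g,s_j\rangle=\frac12\langle s_j,As_j\rangle$.

At a stationary point $z_*$, put $A=A(z_*)$ and $B=\sum_i\overline{F_i(z_*)}F_i''(z_*)$. The Hessian of $f$ is $Hh=Ah+\overline{Bh}$. We shall use real $A$ and $B$, so that
$$H(x+iy)=(A+B)x+i(A-B)y.$$
Near $z_*$, two CG steps are described to leading order by
$$\Phi(u)=u+s_2(A,Hu).$$
Along the direction $u$, the ratio of actual to predicted reduction tends to
$$\varrho_j=2-\frac{\langle s_j,Hs_j\rangle}{\langle s_j,As_j\rangle},\qquad s_j=s_j(A,Hu).\tag{2.4}$$

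If $\Phi(u)=\rho u$, then $\Phi'(u)u=\rho u$ by homogeneity. Also $s_2=-(1-\rho)u$ and $\langle s_2,As_2\rangle=(1-\rho)\langle u,Hu\rangle$, so
$$\varrho_2=1+\rho.\tag{2.5}$$

**Definition 2.1** A vector $u\ne0$ is an *attracting ray* if $\Phi(u)=\rho u$ with $0<\rho<1$, the eigenvalue $\rho$ of $\Phi'(u)$ is algebraically simple, and all other eigenvalues have smaller modulus.

**Lemma 2.2** *In a smooth family of positively homogeneous maps, an attracting ray persists and can be chosen to depend smoothly on the parameters.*

*Proof* Let $E$ be the real $\Phi'(u)$-invariant hyperplane complementary to $u$. For small $w\in E$, write
$$\Phi(u+w)=\gamma(w)\,(u+\Psi(w)),\qquad\Psi(w)\in E.\tag{2.6}$$
Then $\gamma(0)=\rho$, $\Psi(0)=0$, and $\Psi'(0)=\rho^{-1}\Phi'(u)|_E$ has spectral radius less than one. The implicit function theorem continues the fixed point of $\Psi$. Continuity of the spectrum keeps it attracting. □

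For real diagonal $A$ and real $u$, the derivative $\Phi'(u)$ preserves $\mathbb R^n$ and $i\mathbb R^n$. An imaginary perturbation of a real gradient changes the weights $m(a)$ only to second order. Therefore
$$\Phi'(u)|_{i\mathbb R^n}=I-D(A-B),\qquad D=q(A).\tag{2.7}$$
In our constructions, this block has an eigenvalue close to $-\rho$. The next lemma shows when its modulus is smaller than $\rho$.

**Lemma 2.3** *Let $A\succeq0$ be real and diagonal, and split $\mathbb R^n=V\oplus W$ into coordinate subspaces. Let a symmetric $B_\varepsilon$, a diagonal $D_\varepsilon$, a vector $u_\varepsilon$ and a number $\rho_\varepsilon$, all real, be smooth near $\varepsilon=0$. Put $g_\varepsilon=(A+B_\varepsilon)u_\varepsilon$.*

*For $\varepsilon\ne0$, suppose that $u_\varepsilon$ is an attracting ray of $\Phi|_{\mathbb R^n}$ with multiplier $\rho_\varepsilon$, and that $D_\varepsilon=q(A)$ for the polynomial of $s_2(A,g_\varepsilon)$. Assume also:*

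*(a) $\rho_0=\frac12$, $0\ne u_0\in V$, $B_0V\subset V$, $D_0$ is nonsingular, and $D_0A=I$ on $V$;*

*(b) $-\frac12$ is a simple eigenvalue of $I-D_0(A-B_0)$, and the others have modulus less than $\frac12$;*

*(c) $(I-D_\varepsilon A)g_\varepsilon=\varepsilon r+O(\varepsilon^2)$, where $r\in W$ and*
$$r^{\mathrm T}K^{-1}r>0,\qquad K=\left(A-B_0-\tfrac32D_0^{-1}\right)\big|_W .$$

*Then $u_\varepsilon$ is an attracting ray in $\mathbb C^n$ for all small $\varepsilon\ne0$.*

*Proof* We omit the subscript $\varepsilon$. Put $L_\pm=I-D(A\pm B)$ and $R=I-DA$. Both $L_\pm$ are self-adjoint for the form $[x,y]=x^{\mathrm T}D^{-1}y$. Since $L_+u=\rho u$ and $L_++L_-=2R$,
$$L_-u=-\rho u+2Ru .$$
We have $u=Dg/(1-\rho)$, so orthogonality of the CG residual gives $[u,Ru]=0$. By (a), $[u,u]$ has a positive limit.

Let $\nu$ be the eigenvalue of $L_-$ near $-\frac12$. By (b), it has an eigenvector $u+w$ with $[u,w]=0$ and $w=O(\varepsilon)$. Thus
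$$(\nu I-L_-)w=2Ru-(\nu+\rho)u.\tag{2.8}$$
Pairing with $u$ gives $(\nu+\rho)[u,u]=2[Ru,w]$.

By (c), $Ru=2\varepsilon D_0r+O(\varepsilon^2)$, and hence $\nu+\rho=O(\varepsilon^2)$. The $W$-component of (2.8) now reads
$$D_0Kw_W=4\varepsilon D_0r+O(\varepsilon^2).$$
Consequently
$$(\nu+\rho)[u,u]=16\varepsilon^2r^{\mathrm T}K^{-1}r+O(\varepsilon^3)>0 ,$$
so $-\rho<\nu<0$. The other eigenvalues of (2.7) have modulus less than $\rho$ by (b). □

## 3 Construction of Attracting Saddles

**Lemma 3.1** *Let*
$$A=\operatorname{diag}\left(1,0,\tfrac32\right),\qquad
B_\varepsilon=\begin{pmatrix}-\frac12&\varepsilon b^{\mathrm T}\\ \varepsilon b&B_W\end{pmatrix},$$
$$B_W=\begin{pmatrix}1&2.01\\2.01&5.5\end{pmatrix},\qquad b=-\begin{pmatrix}36.36\\37.69\end{pmatrix},$$
*where the decimals are exact. For all small $\varepsilon\ne0$, $B_\varepsilon$ and $H$ are nonsingular, and there is a real attracting ray $u$ in $\mathbb C^3$. It satisfies $\varrho_1>1$, and no coordinate of $Hu$ vanishes.*

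*Proof* Put $\sigma=|g_2/g_1|^2$ and $\tau=|g_2/g_3|^2$. For $j=2$, equations (2.3) give $R(1)=-3\sigma$ and $R(\frac32)=2\tau$. Since $q$ is affine,
$$q(A)=\operatorname{diag}\left(1+3\sigma,\ \frac{5+8\tau}3+9\sigma,\ \frac{2-4\tau}3\right).\tag{3.1}$$
Let $V=\mathbb Re_1$ and $W=V^\perp$. On $W$, the matrices $A\pm B_0$ are
$$H_+=\begin{pmatrix}1&2.01\\2.01&7\end{pmatrix},\qquad H_-=-\begin{pmatrix}1&2.01\\2.01&4\end{pmatrix}.$$
These and $B_W$ are nonsingular, which proves the first assertion.

*Real directions.* Write $u=(x,\varepsilon\zeta)$. Then
$$g=\left(\tfrac12x+\varepsilon^2b^{\mathrm T}\zeta,\ \varepsilon y\right),\qquad y=(y_2,y_3)=bx+H_+\zeta .$$
By (3.1), the map $\Phi$ in the coordinates $(x,\zeta)$ extends smoothly to $\varepsilon=0$ wherever $xy_3\ne0$. Its limit is
$$x\mapsto\frac x2,\qquad \zeta\mapsto\zeta-\frac13\left(5y_2+\frac{8y_2^3}{y_3^2},\ 2y_3-\frac{4y_2^2}{y_3}\right).\tag{3.2}$$
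At $x=1$ and $\zeta=(69,-14)$, we get $y=(\frac92,3)$, $\tau=\frac94$ and
$$D_0=\operatorname{diag}\left(1,\tfrac{23}3,-\tfrac73\right).$$
The map (3.2) halves this point. Its derivative there is block triangular, with diagonal blocks $\frac12$ and $I-TH_+$, where
$$T=\frac13\begin{pmatrix}59&-54\\-12&11\end{pmatrix}.$$
The matrix $TH_+$ has trace $3.34/3$ and determinant $2.9599/9$. Its eigenvalues $\lambda$ are therefore nonreal, with
$$|1-\lambda|^2=1.9399/9<\tfrac14 .$$
Lemma 2.2 gives an attracting ray $u_\varepsilon=(1,\varepsilon\zeta_\varepsilon)$ of $\Phi|_{\mathbb R^3}$, with $\zeta_0=(69,-14)$ and $\rho_0=\frac12$.

*Imaginary directions.* We apply Lemma 2.3. Condition (a) is immediate.

On $V$, the matrix $I-D_0(A-B_0)$ equals $-\frac12$. On $W$, the matrix $D_0H_-$ has trace $\frac53$ and determinant $6.4561/9$. Its eigenvalues are nonreal, with $|1-\lambda|^2=0.4561/9<\frac14$. This proves (b).

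In (c) we have
$$r=\tfrac92\begin{pmatrix}1\\3\end{pmatrix},\qquad K=-\begin{pmatrix}55/46&2.01\\2.01&47/14\end{pmatrix},$$
and
$$\det K=\frac{2585}{644}-4.0401<0,$$
$$(1,3)\operatorname{adj}(K)\,(1,3)^{\mathrm T}=-\left(\frac{47}{14}-12.06+\frac{495}{46}\right)<0 .$$
Thus $r^{\mathrm T}K^{-1}r>0$, and the ray is attracting in $\mathbb C^3$.

Finally, $g_\varepsilon=(\frac12,\frac92\varepsilon,3\varepsilon)+O(\varepsilon^2)$. Its coordinates are nonzero, and $\varrho_1\to\frac32$. □

For IGN we need a ray at which the first CG residual is large and the second is small.

**Lemma 3.2** *For each $\eta\in(0,1)$, there are real symmetric $5\times5$ matrices $A\succeq0$ and $B$, with $A$ diagonal of rank four and $H$ nonsingular, that have a real attracting ray in $\mathbb C^5$ satisfying*
$$\|r_2\|<\eta\|Hu\|<\|r_1\|.\tag{3.3}$$

*Proof* Put $q_0(\lambda)=(16-\lambda)/15$, and let $a>16$ solve $aq_0(a)=-1$. On $V\oplus W=\mathbb R^2\oplus\mathbb R^3$, take
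$$A=\operatorname{diag}(1,15)\oplus\operatorname{diag}(0,a,6),\qquad D_0=q_0(A),$$
and $g_0=(2,1,0,0,0)^{\mathrm T}$, $u_0=2D_0g_0$. Define the block diagonal matrix $B_0$ by
$$B_0|_V=-\frac{g_0g_0^{\mathrm T}}{2g_0^{\mathrm T}D_0g_0},\qquad
B_0|_W=\frac12|D_0|^{-1/2}\begin{pmatrix}0&1&0\\1&0&3\sqrt3\\0&3\sqrt3&0\end{pmatrix}|D_0|^{-1/2},$$
with each factor restricted to the relevant block. Then $(A+B_0)u_0=g_0$.

On $W$, each matrix $D_0(A\pm B_0)$ is tridiagonal with diagonal $(0,-1,4)$. The products of its opposite off-diagonal entries are $-\frac14$ and $-\frac{27}4$. Its characteristic polynomial is
$$\lambda\left[(\lambda+1)(\lambda-4)+\tfrac{27}4\right]+\tfrac14(\lambda-4)=(\lambda-1)^3.$$
Hence $I-D_0(A\pm B_0)$ has eigenvalues $\pm\frac12,0,0,0,0$. In particular, $A\pm B_0$ are nonsingular.

For every $\lambda\ge\frac32$, the matrix $(A-B_0-\lambda D_0^{-1})|_W$ is nonsingular. So $K$ has the inertia of $-D_0^{-1}|_W$, which has a positive eigenvalue. Choose $r\in W$ with $r^{\mathrm T}K^{-1}r>0$. On $W$ we have $I-D_0A=\operatorname{diag}(1,2,-3)$, and we put
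$$g_\varepsilon=g_0+\varepsilon\operatorname{diag}(1,2,-3)^{-1}r .$$

Let $D_\varepsilon=q(A)$ for the polynomial of $s_2(A,g_\varepsilon)$. Put $u=u_\varepsilon=2D_\varepsilon g_\varepsilon$ and $h=g_\varepsilon-(A+B_0)u$. Powell's symmetric secant correction
$$B_\varepsilon=B_0+\frac{hu^{\mathrm T}+uh^{\mathrm T}}{\|u\|^2}-\frac{(h^{\mathrm T}u)\,uu^{\mathrm T}}{\|u\|^4}$$
gives $(A+B_\varepsilon)u=g_\varepsilon$. Therefore $\Phi(u)=\frac12u$.

For gradients in $V$ near $g_0$, two CG steps are exact and $q=q_0$. A component in $W$ changes the weights only to second order. Thus $D_\varepsilon=D_0+O(\varepsilon^2)$, and the real block of $\Phi'(u_\varepsilon)$ tends to $I-D_0(A+B_0)$. The ray is therefore attracting in $\mathbb R^5$, and Lemma 2.3 applies.

At $\varepsilon=0$ we have $\|r_1\|=\frac{28}{19}\|g_0\|$ and $r_2=0$. This gives (3.3) for small $\varepsilon$. □

**Definition 3.3** A pair of real symmetric $n\times n$ matrices $(A,B)$ is a *trap* if:

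1. $A\succeq0$, and its kernel is spanned by a real unit vector $e$;
2. $B$ and $H$ are nonsingular, and $e^{\mathrm T}Be\ne0$;
3. there is an attracting ray satisfying the condition for the algorithm:
   - for NCGL, $\varrho_1>1$ and, if $n>3$, $s_3$ is defined and $\varrho_3<0$;
   - for IGN, (3.3) holds.

The Hessian of a trap is indefinite, because $\langle e,He\rangle=-\langle ie,H(ie)\rangle=e^{\mathrm T}Be$.

**Lemma 3.4** *Traps exist for NCGL when $n\ge3$, and for IGN, with any fixed $\eta\in(0,1)$, when $n\ge5$.*

*Proof* Lemma 3.1 settles $n=3$ for NCGL. In the other cases, extend the pair from Lemma 3.1 or 3.2 to size $n$ as $(A\oplus I,B\oplus0)$. The additional eigenvalues of $\Phi'(u)$ equal $1-q(1)=O(\varepsilon^2)$, so the ray remains attracting.

For NCGL with $n>3$, replace $A$ by $A+\delta(e_1e_4^{\mathrm T}+e_4e_1^{\mathrm T})$ and continue the ray by Lemma 2.2. For small $\delta>0$, its gradient has nonzero components for the eigenvalues $1-\delta$, $1+\delta$ and $\frac32$. Hence
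$$s_3=s_2+\lambda d_3,\qquad\lambda=\|r_2\|^2/\langle d_3,Ad_3\rangle,$$
is defined, where $d_3$ is the third CG direction.

The vectors $s_2$, $r_2$ and $d_3$ are continuous at $\delta=0$. There $r_2\ne0$, because it has the same kernel component as $g$. Also $d_3\in\mathbb R^3$ is orthogonal to $Ag$ and $A^2g$, whose span is that of $e_1$ and $e_3$. Since $\langle d_3,r_2\rangle=-\|r_2\|^2$, it is a nonzero real multiple of $e_2$.

As $\delta\to0$, we therefore have $\lambda\to\infty$, and $s_3/\lambda$ tends to that multiple. In the limit, $\langle e_2,Ae_2\rangle=0$ and $\langle e_2,He_2\rangle=1$. Thus $\varrho_3\to-\infty$ by (2.4). Fix a small $\delta$ with $\varrho_3<0$ and $\varrho_1>1$.

For either algorithm, condition 3 and the nonsingularity of $H$ are now open in $B$. A small perturbation of $B$ secures condition 2. □

## 4 Global Convergence Analysis

We first pass from the limiting map $\Phi$ to the algorithms themselves.

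**Lemma 4.1** *Let $G\in\mathcal P_{n,d}$, $n\ge3$, have no zeros at infinity. Suppose that its matrices $(A,B)$ at a stationary point $z_*$ form a trap for one of the algorithms. Then there are a neighborhood $\mathcal U$ of $G$ and a truncated cone $\mathcal C$ with nonempty interior such that:*

1. *the merit function of each $\tilde G\in\mathcal U$ has a nondegenerate saddle $\tilde z$, continuous in $\tilde G$ and equal to $z_*$ at $G$;*
2. *the algorithm applied to $\tilde G$ and started in $\tilde z+\mathcal C$ remains there and converges R-linearly to $\tilde z$.*

*Proof* The implicit function theorem gives $\tilde z$. With $E$ as in (2.6), write
$$z=\tilde z+t(u+w),\qquad t>0,\quad w\in E .$$
As $(\tilde G,t,w)\to(G,0,0)$, we have $(A(z),g(z)/t)\to(A,Hu)$. Whenever $s_j(A,Hu)$ is defined, $s_j(z)/t$ tends to it. Its reduction ratio tends to $\varrho_j$ by Taylor's formula.

We claim that the algorithm selects $s_2$ near this limit. For IGN, this follows from (3.3). For NCGL, the first two ratios exceed one, by Definition 3.3 and (2.5). If $n>3$, the third ratio is negative, so $s_3$ is rejected.

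If $n=3$ and $s_3(z)$ is defined, then $A(z)$ is nonsingular and $s_3(z)$ is the Newton step. Its norm tends to infinity. Otherwise a limit $s$ would satisfy $G'(z_*)s=-G(z_*)$, whereas $G(z_*)$ is nonzero and orthogonal to the range of $G'(z_*)$. The merit functions of systems near $G$ are uniformly coercive, so $s_3(z)$ increases $f$ and is rejected. This proves the claim.

The ratio at $s_2$ exceeds $1>2\beta$, so (2.2) accepts the unit step. Thus the iteration is $z\mapsto z+s_2(z)$ for all $(\tilde G,t,w)$ near $(G,0,0)$ with $t>0$.

Choose a norm $|\cdot|$ on $E$ in which $\Psi'(0)$ is a contraction. There are $\theta<1$ and an arbitrarily small $\delta>0$ such that
$$|\Psi(w)|<\delta,\qquad 0<\gamma(w)<\theta\qquad\text{for }|w|\le\delta .$$
As $(\tilde G,t)\to(G,0)$, the vector $(z+s_2(z)-\tilde z)/t$ tends to $\Phi(u+w)$ uniformly on this compact set. For small $\mathcal U$ and $t_0$, put
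$$\mathcal C=\{t(u+w):0<t\le t_0,\ |w|\le\delta\}.$$
The iteration maps $\tilde z+\mathcal C$ into itself and multiplies $t$ by at most $\theta$. □

The next assumption lets us realize a trap by a change of coordinates.

**Assumption 4.2** There are a point $z^\circ$ with $\operatorname{rank}F'(z^\circ)=n-1$ and vectors $v,\ell$ such that
$$F'(z^\circ)v=0,\qquad\ell^{\mathrm T}F'(z^\circ)=0,\qquad\ell^{\mathrm T}F(z^\circ)=1.$$
Moreover, $\Gamma=(\ell^{\mathrm T}F)''(z^\circ)$ is nonsingular and $v^{\mathrm T}\Gamma v\ne0$.

**Lemma 4.3** *For $d\ge2$, Assumption 4.2 holds outside a proper algebraic subset of $\mathcal P_{n,d}$.*

*Proof* The conditions define a constructible set of tuples $(F,z^\circ,v,\ell)$. By Chevalley's theorem, its projection to $\mathcal P_{n,d}$ is constructible. A constructible set with nonempty Euclidean interior contains a nonempty Zariski open set, so one interior point suffices.

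Take $F=(z_1,\dots,z_{n-1},1+\frac12\sum_jz_j^2)$, $z^\circ=0$ and $v=\ell=e_n$. Since $\det F'(z)=z_n$, every nearby system has a nearby singular point. Its rank there is $n-1$, its null vectors can be chosen near $e_n$, and the nonvanishing conditions persist. □

**Lemma 4.4** *Let $F$ satisfy Assumption 4.2, and let $(A,B)$ be a trap of size $n$. There are $P,S\in GL_n(\mathbb C)$ such that the merit function of $G(z)=PF(Sz)$ has a stationary point with matrices $(A,B)$.*

*Proof* Scale $v$ so that $v^{\mathrm T}\Gamma v=e^{\mathrm T}Be$. The $B$-orthogonal complement of $e$ and the $\Gamma$-orthogonal complement of $v$ carry nondegenerate complex symmetric forms of equal dimension. They are therefore isometric. This gives $S$ with
$$Se=v,\qquad S^{\mathrm T}\Gamma S=B .$$
The matrix $J=F'(z^\circ)S$ has the same kernel as $A^{1/2}$, and $F(z^\circ)\notin\operatorname{range}J$. Hence the equations
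$$PJ=A^{1/2},\qquad PF(z^\circ)=e$$
define an invertible $P$. The functionals $e^{\mathrm T}P$ and $\ell^{\mathrm T}$ both vanish on $\operatorname{range}J$ and equal one at $F(z^\circ)$, so they coincide.

At $z_*=S^{-1}z^\circ$, we now have $G=e$, $G'=A^{1/2}$ and $(e^{\mathrm T}G)''=B$. The gradient of the merit function is $A^{1/2}e=0$. □

We can now state the main result.

**Theorem 4.5** *Let $d\ge2$. Consider NCGL with $n\ge3$, or IGN with $n\ge5$ and a fixed $\eta\in(0,1)$. For every $F$ outside a proper algebraic subset of $\mathcal P_{n,d}$, there are $P,S\in GL_n(\mathbb C)$, a neighborhood $\mathcal U\subset\mathcal P_{n,d}$ of $PF(S\,\cdot)$ and a nonempty open set $U\subset\mathbb C^n$ such that, for every system in $\mathcal U$:*

1. *the merit function has compact level sets, and all its local minimizers are roots;*
2. *for every $z_0\in U$ and all admissible $\xi,\beta,\omega,M$, the iterates converge R-linearly to a nondegenerate saddle, which is not a root.*

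*In particular, neither algorithm is generally convergent in these dimensions.*

*Proof* Exclude the systems with zeros at infinity, on which a resultant vanishes, and the algebraic subset from Lemma 4.3. Take a trap from Lemma 3.4 and $P,S$ from Lemma 4.4.

The absence of zeros at infinity is an open condition and is preserved by $P$ and $S$. All systems near $PF(S\,\cdot)$ are therefore proper and open, which proves assertion 1.

Apply Lemma 4.1, and choose an open ball $U$ whose closure lies in the interior of $z_*+\mathcal C$. After shrinking $\mathcal U$, we have $U\subset\tilde z+\mathcal C$ for every system in $\mathcal U$. The choices in Lemma 4.1 do not depend on $\xi,\beta,\omega,M$. A saddle is not a root, since roots minimize $f$. □

## 5 Properties of the Local Convergence for $n\le2$

In Theorem 4.5, the local basin contains a solid cone with vertex at the saddle. For NCGL on proper systems, this requires three unknowns.

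**Theorem 5.1** *Let $n\le2$, let $F\in\mathcal P_{n,d}$ be proper, and let $z_*$ be a nondegenerate saddle of $f$. Let $\Pi$ be the orthogonal projector onto the negative eigenspace of $H$. There are $\delta,\kappa>0$ such that every run of NCGL that stays within distance $\delta$ of $z_*$ and converges to $z_*$ satisfies*
$$\|\Pi(z_0-z_*)\|\le\kappa\|z_0-z_*\|^2 .$$
*The starting points of these runs therefore have density zero at $z_*$.*

*Proof* Take $z_*=0$. As in Lemma 4.1, near $0$ the iterate $s_n$ is either undefined or a rejected Newton step. Since $n\le2$, every step has the form
$$z_{k+1}=z_k-t_kg(z_k),\qquad t_k>0 .$$

Let $\mu>0$ be the smallest modulus of an eigenvalue of $H$. For small $\delta$ and $\|z\|\le\delta$,
$$\tfrac\mu4\|z\|^2-\|H\|\,\|\Pi z\|^2\le f(z)-f(0)\le\|H\|\,\|z\|^2 .$$
Rule (2.2) gives $f(z_k)\le f(z_0)$. With $y_k=\|\Pi z_k\|$, it follows that
$$\|z_k\|^2\le\frac{4\|H\|}{\mu}\left(y_k^2+\|z_0\|^2\right).$$
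Since $g(z)=Hz+O(\|z\|^2)$, there is a constant $c>0$ such that
$$y_{k+1}\ge y_k+t_k\left[\mu y_k-c\left(y_k^2+\|z_0\|^2\right)\right].$$
Put $\kappa=2c/\mu$ and require $\delta\le1/\kappa$. The bracket is nonnegative whenever $y_k\ge\kappa\|z_0\|^2$. Thus $y_0>\kappa\|z_0\|^2$ would imply $y_k\ge y_0>0$ for all $k$, contrary to convergence. □

## 6 An Explicit Example

Lemma 3.1 corresponds to two linear equations and one quadratic equation:
$$z_1=0,\qquad\sqrt{3/2}\,z_3=0,$$
$$1-0.25z_1^2+0.5z_2^2+2.01z_2z_3+2.75z_3^2-\varepsilon z_1(36.36z_2+37.69z_3)=0 .$$
This system is proper, and its roots are $(0,\pm i\sqrt2,0)$. The proof of Lemma 4.1 used the absence of zeros at infinity only for coercivity, so it applies to this single system. For every sufficiently small real $\varepsilon\ne0$, NCGL converges to the origin from a solid truncated cone in $\mathbb C^3$. Its axis is $(1,69\varepsilon,-14\varepsilon)+O(\varepsilon^2)$. The residual norm decreases at every step and tends to $1$.

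The result for IGN also applies to Steihaug's trust-region method [19] for the model (1.3) with constant forcing term $\eta$. It suffices that the initial radius is fixed and that steps with ratio greater than one are accepted without reducing it. For small $t_0$, the radius is then never active in the cone.

We have not estimated the size of the basins, and the proofs do not cover forcing terms that tend to zero. It remains open here whether IGN is generally convergent for $n\le4$, and whether the starting points in Theorem 5.1 form a set of measure zero.
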